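# On the Necessity of Cross-Attention for In-Context Learning with Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step functional gradient descent (GD) for categorical observations can be run by a network that alternates self-attention over the context with cross-attention over the category embeddings. We determine how many of the cross-attention layers are needed. For almost every choice of $C$ embeddings, a fixed Transformer architecture with fewer than $C$ positions needs exactly $K-1$ cross-attention or normalization layers to perform $K$ GD steps to arbitrary accuracy. This holds however many self-attention and feedforward layers it has, and however large its weights are. With $C$ positions it needs none. For arbitrary embeddings, and labels that span the embedding space, the same dichotomy holds at a threshold determined by the factorization of the softmax partition function.

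## 1 Introduction

For real-valued observations, a stack of self-attention layers can perform one GD step per layer on a function specified by its context (von Oswald et al., 2023; Cheng et al., 2024). Wang et al. (2025) carried this picture over to categorical observations. There the gradient contains the expected category embedding under the current softmax model. To compute it, they follow each self-attention layer with a cross-attention layer whose keys and values are the $C$ embeddings.

They motivate this design by observing that the expectation is nonlinear, and state without proof that self-attention alone cannot take several steps. Nonlinearity does not settle the matter. Softmax self-attention and feedforward (FF) layers are nonlinear too, and with large weights they can imitate products and exponentials at fixed size.

We therefore ask: *how many cross-attention layers do $K$ steps of GD require, if self-attention and FF layers are free?* The answer is either $K-1$ or zero, depending on the number of positions in the prompt.

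### 1.1 Summary of Contributions

1. We determine the number of cross-attention or normalization layers needed for multi-step GD, with softmax or radial basis function (RBF) attention.
   - (a) For almost all embeddings and fewer than $C$ positions, $K-1$ such layers are necessary (Section 4).
   - (b) With $C$ positions, self-attention alone performs any number of steps exactly (Section 3.2).
   - (c) For *every* embedding matrix, we identify the threshold that replaces $C$ when the labels span the embedding space (Sections 2.3, 3.3 and 4).
2. We evaluate the threshold for several vocabularies (Section 5).
   - (a) It equals $C$ for unit-norm embeddings in general position in dimension at least three.
   - (b) It is at most 2 for sign vectors and at most 3 for equally spaced ordinal labels, whatever the value of $C$.

### 1.2 Related Work

The closest work is Wang et al. (2025), whose construction supplies the upper bound $K-1$. Bai et al. (2023) approximate in-context GD for generalized linear models with networks that grow with the accuracy. Dai et al. (2026) emulate multinomial logistic GD using FF approximation. Zhang and Cao (2026) give an attention-only construction for a different update, normalized GD. Using layer normalization to divide, and a smooth activation to multiply, is due to Akyürek et al. (2023).

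Existing lower bounds address other questions. Barnfield et al. (2026) separate one self-attention layer from deep cross-attention in multi-modal regression. Usami et al. (2026) count the keys that one head needs to reproduce several heads. Dooley et al. (2026) treat deep real-valued Transformers by counting arguments that apply with or without normalization layers. To our knowledge, the need for even one cross-attention layer in categorical GD had not been proved.

Our tools are classical. We use the theorem of Ax (1971), in the manner of the structure theorem of Risch (1979), together with factorization of exponential sums (Ritt, 1927) and Ostrowski's Newton-polytope method (see Gao, 2001). Li and Wu (2025) evaluate exponents separately from the rest of a circuit with one layer of exponentials, which resembles our Lemma 4. Sets of fixed-size networks are generally not closed (Petersen et al., 2021), so we handle diverging weights with transseries (van den Dries et al., 1997).

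## 2 Model Setup

### 2.1 Functional GD for the softmax model

Let $w_1,\dots,w_C\in\mathbb R^{d'}$ be distinct embeddings, with $C\ge2$, and put

$$Z(f)=\sum_{c=1}^C e^{w_c\cdot f},\qquad p(c\mid f)=\frac{e^{w_c\cdot f}}{Z(f)},\qquad \xi(f)=\sum_c p(c\mid f)\,w_c=\frac{\nabla Z(f)}{Z(f)}.$$

A context consists of $N\ge2$ examples $(x_j,y_j)\in\mathbb R^d\times\{1,\dots,C\}$ and a query $x_{N+1}$. The iteration of Wang et al. (2025) is

$$f_{i,0}=0,\qquad f_{i,k+1}=f_{i,k}+\sum_{j=1}^N a_{ij}\,\big[w_{y_j}-\xi(f_{j,k})\big],\qquad i\le N+1.\tag{1}$$

For fixed $\alpha,\beta>0$, the attention weights $a_{ij}$ come from scores $s_{ij}$ in one of two ways:

$$\begin{aligned}\text{softmax:}&\quad s_{ij}=\beta\,x_i\cdot x_j,& a_{ij}&=\frac\alpha N\,\frac{e^{s_{ij}}}{\sum_{l\le N}e^{s_{il}}};\\ \text{RBF:}&\quad s_{ij}=-\beta\|x_i-x_j\|^2,& a_{ij}&=\frac\alpha N\,e^{s_{ij}}.\end{aligned}$$

Subtracting the mean embedding changes neither $p$ nor (1). We therefore assume $\sum_cw_c=0$ and, after passing to their span, that the $w_c$ span $\mathbb R^{d'}$. Then $f_{i,1}=\sum_ja_{ij}w_{y_j}$.

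A label sequence $y$ determines a subspace $V_y$. For softmax attention, $V_y$ is spanned by the differences $w_{y_j}-w_{y_l}$. For RBF attention, it is spanned by the embeddings of the labels that occur at least three times.

Contexts are drawn from a fixed distribution. We call $y$ *admissible* if it has positive probability and, given $y$, the covariates $x=(x_1,\dots,x_{N+1})$ have a joint density.

### 2.2 Architectures

An architecture $T$ acts on $n\ge N+1$ positions: the examples, the query, and any additional learned tokens. It may use arbitrary widths, head counts, masks, skip connections, and label and positional embeddings. It has finitely many layers of the following kinds:

- self-attention (softmax, linear, RBF or hard);
- FF layers (ReLU, sigmoid, tanh, SiLU, the tanh form of GELU, or their gated versions);
- softmax cross-attention to any finite set of learned keys and values;
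- normalization (LayerNorm or RMSNorm).

Normalization layers, and cross-attention layers with more than $n$ keys, are called *dividing layers*.

With parameters $\theta$, the architecture outputs $C$ logits $T_\theta$. The final softmax is free. We say that $T$ *implements $K$ steps* if

$$\inf_\theta\ \mathbb E\,\mathrm{KL}\big(p(\cdot\mid f_{N+1,K})\,\big\|\,\mathrm{softmax}(T_\theta)\big)=0.\tag{2}$$

The infimum admits constructions that become exact only as weights diverge, such as the erasure head of Wang et al. (2025). Let $D_K$ be the least number of dividing layers in an architecture on $n$ positions that implements $K$ steps.

### 2.3 The key number of a vocabulary

An *exponential sum* is a finite sum $\sum_jc_je^{v_j\cdot f}$ with real coefficients and real exponent vectors. It is *positive* if it is nonempty and all $c_j>0$. The *key number* $\tau$ is the least $r$ for which

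$$Z\,A=S_1S_2\cdots S_q\tag{3}$$

holds with some exponential sum $A$ and some positive exponential sums $S_i$ of at most $r$ terms each. Taking $A=1$ shows that $\tau\le C$. Centering the embeddings and passing to their span leave $\tau$ unchanged.

## 3 Multi-Step GD With and Without Cross-Attention

### 3.1 One cross-attention layer per additional step

We recall the construction of Wang et al. (2025), with fresh scratch space in place of erasure. Position $i$ holds $x_i$, its label embedding (zero for the query), the current $f_{i,k}$, and $K-1$ empty slots.

A self-attention head over the examples, with values $w_{y_j}-\xi(f_{j,k})$, performs (1). The first step uses $\xi(0)=0$. For $k=1,\dots,K-1$, a cross-attention head with query $f_{i,k}$ and with keys and values $w_c$ writes $\xi(f_{i,k})$ into slot $k$. Hence $D_K\le K-1$.

### 3.2 Storing the vocabulary in the positions

Suppose $n\ge C$. For $c\le C$, put $w_c$ in a separate block of the positional embedding of position $c$, much like the persistent memory of Sukhbaatar et al. (2019). Consider a softmax self-attention head masked to these $C$ positions, which reads its keys and values from that block. With query $f_{i,k}$, it returns $\xi(f_{i,k})$. Thus $2K-1$ self-attention layers perform $K$ steps exactly.

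### 3.3 Factoring the partition function

Suppose only that $n\ge\tau$. By (3), $\xi=A\,\nabla Z/(S_1\cdots S_q)$.

For one factor $S=\sum_{j\le r}c_je^{v_j\cdot f}$, mask a head to $r\le n$ positions. Give it one-hot positional keys and values, and the query $(v_j\cdot f+\log c_j)_{j\le r}$. Its first output is $c_1e^{v_1\cdot f}/S$. So $\xi$ is a polynomial in such outputs and in exponentials of linear forms in $f$.

Sigmoid FF layers of fixed size supply exponentials and squares, and hence products, because

$$e^t=\lim_{\lambda\to\infty}e^\lambda\sigma(t-\lambda),\qquad t^2=\lim_{\epsilon\to0}\frac{\sigma(1+\epsilon t)+\sigma(1-\epsilon t)-2\sigma(1)}{\epsilon^2\sigma''(1)}$$

uniformly on bounded sets. The $a_{ij}$, and the $f_{i,k}$ with $k\le K$, are bounded over all contexts. One architecture therefore approximates $f_{N+1,K}$ uniformly, and $D_K=0$.

## 4 Theoretical Analysis

These constructions use the fewest dividing layers possible.

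**Theorem 1 (Consequence of Theorem 2).** *Let $K\ge1$ and $n\ge N+1$.*

*(a) For Lebesgue-almost every embedding matrix, if some admissible $y$ has $V_y\ne0$, then*

$$D_K=\begin{cases}K-1,&n<C,\\ 0,&n\ge C.\end{cases}$$

*(b) For every embedding matrix, if some admissible $y$ has $V_y=\mathbb R^{d'}$, the same formula holds with $\tau$ in place of $C$.*

For softmax attention, the hypothesis of (a) asks only for two different labels in the context. Appendix B gives the general statement and its proof. Four points deserve comment.

**1. No intermediate regime.** Below the threshold, additional self-attention layers, FF layers and tokens cannot save a single dividing layer. Neither can cross-attention heads that have fewer keys than the threshold.

**2. The missing operation is division.** The lower bound grants the network exact exponentials and products. What it lacks is division by $Z$. Normalization must be counted because it can supply that division: $p(c\mid f)=(v_c/\|v\|)^2$ for $v_c=e^{w_c\cdot f/2}$. In a rational computation all divisions can be postponed to the end. Here each quotient is exponentiated at the next step, and the theorem shows that none can be postponed.

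**3. Idea of the proof.** Suppose two circuits compute the same function. We show that they still agree after the arguments of their exponentials are shifted in any linearly consistent way. A suitable shift isolates one copy of $\xi$ in the GD iteration, while freezing every dividing layer of the competing network. The remaining denominators have at most $n$ terms, and this forces a factorization like (3).

**4. Scope.** The theorem shows that the infimum in (2) is positive for each deficient architecture. It does not bound that infimum uniformly over architectures, and no such bound exists. Newton's iteration $r\leftarrow r(2-Zr)$ reaches accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ extra FF layers per step. The theorem also does not cover discrete covariates, softplus, or the error-function form of GELU.

## 5 Examples

**One token can replace five cross-attention layers.** The synthetic experiments of Wang et al. (2025) use $N=10$, $C=25$ and up to six steps. At these sizes, under Theorem 1(a), six steps need five dividing layers. They still need five after thirteen extra tokens are added. With fourteen they need none.

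**The threshold is $C$ on an open set of embeddings.** Suppose $d'\ge3$ and the embeddings are the vertices of a simplicial polytope, as unit vectors in general position are. Then $\tau=C$ (Appendix E). The threshold $C$ therefore also occurs for rational and floating-point embeddings.

**Additive vocabularies have small thresholds.** Suppose the embeddings are all the sums $v_1+\dots+v_q$, assumed distinct, where each $v_i$ ranges over a codebook of at most $r$ vectors. Then $Z$ is a product of $q$ positive sums, and $\tau\le r$. For $\{\pm1\}^{d'}$ this gives $\tau\le2$, while almost every perturbation has $\tau=2^{d'}$.

**Ordinal labels never need cross-attention.** Let $w_c=c\in\mathbb R$ and $t=e^f$, so that $Z=t(1+t+\dots+t^{C-1})$. Each real irreducible factor of the bracket is $1+t$ or a quadratic with roots $e^{\pm i\phi}$, where $0<\phi<\pi$. Choose $k\ge1$ with $\cos k\phi\le0$. The quadratic divides $t^{2k}-2\cos(k\phi)\,t^k+1$, which is positive with at most three terms. Hence $\tau\le3\le n$.

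**Without positional information, long contexts do not help in the worst case.** Take softmax GD, generic embeddings, $C\ge4$ and any even $N$. Suppose the network has no extra tokens and treats the examples symmetrically. On $N/2$ copies of each of two differently labeled examples, every self-attention softmax has only three distinct keys. Iteration (1) becomes the case $N=2$ with a rescaled step. Theorem 2 with $n=3$ then shows that arbitrarily small worst-case error requires $K-1$ dividing layers.

## 6 Conclusions

For generic embeddings and prompts shorter than the vocabulary, every GD step after the first needs its own dividing layer, as in the interleaved design of Wang et al. (2025). That need disappears entirely when the number of positions reaches the key number. It remains open whether $\log\log(1/\epsilon)$ is the optimal growth in size for networks that do without these layers.

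## Impact Statement

The results are mathematical and concern what attention architectures can represent. We foresee no direct societal risk.

# APPENDIX

## A Guide to this Appendix

- **Section B:** Theorem 2, and its proof from three lemmas.
- **Section C:** Removing diverging weights (Lemma 1).
- **Section D:** Each GD step adds a level of division (Lemma 2).
- **Section E:** Factors of the partition function (Lemma 3).

## B Theorem 2 and Proof

### B.1 Setup

Fix the labels $y$, and regard $x$ as a point of $\mathbb R^m$ with $m=(N+1)d$.

**Circuits.** A *circuit* is a finite straight-line program in $x$ and real parameters $\theta$. Its *free gates* are constants, sums, products, the step $\mathbf 1[g>0]$, and

$$(g_1,\dots,g_r)\mapsto\frac1{e^{g_1}+\dots+e^{g_r}},\qquad1\le r\le n.\tag{4}$$

The case $r=1$ provides the exponential. A *dividing gate* is any semialgebraic function $\mathbb R^r\to\mathbb R$, for any $r$. The *division depth* is the largest number of dividing gates on a path.

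The non-dividing layers of Section 2.2 use only free gates. Each dividing layer adds at most one to the division depth.

**Levels.** Let $\Omega\subset\mathbb R^m$ be an open ball. We define rings of real-analytic functions on $\Omega$, starting from $\mathcal A_{-1}=\mathbb R$ and $\mathcal F_0=\mathbb R[x]$. For $\ell\ge0$:

- $\mathcal A_\ell$ is the smallest ring that contains $\mathcal F_\ell$ and is closed under (4);
- $\mathcal F_{\ell+1}$ consists of the analytic functions that are algebraic over the fraction field of $\mathcal A_\ell$.

Since $n\ge N$, induction in (1) gives

$$a_{ij},\,f_{i,1}\in\mathcal A_0,\qquad f_{i,k}\in\mathcal F_{k-1}\subset\mathcal A_{k-1}\quad(k\ge2).\tag{5}$$

Here and below, vectors are treated coordinatewise.

**Narrow functions.** A function on a subspace $P\subset\mathbb R^{d'}$ is *narrow* if it is an exponential sum divided by a product of positive exponential sums with at most $n$ terms each. Narrow functions form an algebra, and affine substitutions preserve narrowness. Define

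$$H(P)=\big\{\nu\in\mathbb R^{d'}:\ \text{for some }b\in\mathbb R^{d'},\ u\mapsto\nu\cdot\xi(b+u)\text{ is narrow on }P\big\}^\perp.$$

If $P\subset P'$, then $H(P)\subset H(P')$. Put $P_1=V_y$ and $P_{k+1}=H(P_k)$.

### B.2 Assumptions

Any *one* of the following suffices.

**Assumption 1.** $V_y=\mathbb R^{d'}$ and $n<\tau$.

**Assumption 2.** For some $v\in V_y$, the numbers $v\cdot w_1,\dots,v\cdot w_C$ are affinely independent over $\mathbb Q$, and $n<C$.

**Assumption 3.** For some subspace $P\subset V_y$ of dimension at least three, the projections of the $w_c$ onto $P$ are distinct, and their convex hull is a simplicial polytope with more than $n$ vertices.

### B.3 Theorem Statement

**Theorem 2.** *Let $K\ge2$ and $n\ge N+1$. Let $y$ be admissible and satisfy one of Assumptions 1–3. Then every circuit $T$ with $C$ outputs and division depth at most $K-2$ satisfies*

$$\inf_\theta\ \mathbb E\Big[\mathrm{KL}\big(p(\cdot\mid f_{N+1,K})\,\|\,\mathrm{softmax}(T_\theta)\big)\ \Big|\ y\Big]>0.$$

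Theorem 1(b) follows from Assumption 1 and Section 3.

For Theorem 1(a), work with the uncentered embeddings and their mean $\bar w$. A nonzero $V_y$ contains a vector $v$ of the form $w_a-w_b$ with $a\ne b$, or $w_a-\bar w$. For each such form and each nonzero $q\in\mathbb Q^C$ with $\sum_cq_c=0$, the expression $v\cdot\sum_cq_cw_c$ is a nonzero polynomial in the embeddings. So, when $n<C$, Assumption 2 holds outside a countable union of null sets.

### B.4 Proof of Theorem 2

**Lemma 1.** *Let $G$ be computed by a circuit without parameters, and let $T$ be a scalar circuit of division depth at most $L$. Suppose that $T_\theta\to G$ in probability along a sequence of parameters, for some distribution of $x$ with a density. Then $G\in\mathcal A_L$ on some ball $\Omega$.*

**Lemma 2.** *On any ball and for any $k\ge2$, if $\sum_{i=1}^{N+1}\mu_i\cdot f_{i,k}\in\mathcal A_{k-2}$ with $\mu_i\in\mathbb R^{d'}$, then every $\mu_i$ is orthogonal to $P_k$.*

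**Lemma 3.** *Under any of Assumptions 1–3, $P_k\ne0$ for all $k$.*

Suppose the infimum in Theorem 2 is zero. The GD probabilities are bounded away from zero. By Pinsker's inequality, along a sequence of parameters the logit differences $T_{\theta,c}-T_{\theta,1}$ converge in probability to $(w_c-w_1)\cdot f_{N+1,K}$.

By Lemma 3 there is a nonzero $\mu\in P_K$. It is a linear combination of the vectors $w_c-w_1$. Lemma 1 therefore gives $\mu\cdot f_{N+1,K}\in\mathcal A_{K-2}$ on some ball. Lemma 2 gives $\mu\perp P_K$, a contradiction. ∎

## C Removing Diverging Weights

### C.1 Results used

"Definable" means definable with real parameters in the ordered field of reals with exponentiation. All circuits are definable.

**O-minimality** (Wilkie, 1996; van den Dries and Miller, 1994). In a definable family of subsets of $\mathbb R$, each set is a union of a uniformly bounded number of points and intervals. A definable set of positive measure contains a ball. A definable function on a ball is analytic on a dense open subset.

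**Transseries** (van den Dries et al., 1997; see Aschenbrenner et al., 2018, Section 1). The real exponential field has an elementary extension $\mathbb T$ with the following properties.

- It is an ordered subfield of a Hahn field $\mathbb R[[\mathfrak M]]$, where $\mathfrak M$ is a divisible ordered group of monomials. It contains positive infinitesimals.
- Each element has countably many nonzero coefficients.
- If $g$ has constant coefficient $c$ and infinitesimal part $\varepsilon$, then $e^g=\mathfrak m\,e^c\sum_k\varepsilon^k/k!$ for some $\mathfrak m\in\mathfrak M$.

We also use two standard facts about Hahn series. Each coefficient of a product, or of a power series in an infinitesimal, is a finite sum of products of coefficients. If $F$ is a real closed field, so is $F[[\mathfrak M]]$.

**Semialgebraic gates.** Let $\psi$ be semialgebraic, and describe its graph by sign conditions on finitely many polynomials $q(g,t)$. Then

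$$\text{for each }g,\text{ some }q(g,\cdot)\text{ is nonzero and vanishes at }\psi(g).\tag{6}$$

Otherwise all the signs would be constant near $t=\psi(g)$, and the graph would contain a vertical interval.

### C.2 Proof of Lemma 1

**Step 1: uniform approximation on one cube.** Fix a unit cube $I$ of positive probability, and let $X_0=\{x\in I:|T_\theta(x)-G(x)|<\epsilon\}$. By absolute continuity there is $\gamma>0$ such that, for every $\epsilon>0$, some $\theta$ gives $\mathrm{vol}(X_0)\ge\gamma$.

With $e_j$ the coordinate vectors, put $X_j=\{x:x+[0,r]e_j\subset X_{j-1}\}$ for $j=1,\dots,m$. These sets form definable families in $(\theta,\epsilon,r)$. So each meets every axis-parallel line in at most $M$ points and intervals, for one constant $M$. Fubini's theorem gives $\mathrm{vol}(X_j)\ge\mathrm{vol}(X_{j-1})-Mr$.

For $r=\gamma/(2mM)$, the set $X_m$ is nonempty, so $X_0$ contains a cube of side $r$. It then contains a cell of a fixed finite grid on $I$ of mesh at most $r/2$. One cell $Q$ occurs for arbitrarily small $\epsilon$. Thus

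$$\forall\epsilon>0\ \ \exists\theta\ \ \forall x\in Q:\quad|T_\theta(x)-G(x)|<\epsilon.$$

**Step 2: one choice of parameters.** This sentence also holds in $\mathbb T$. Taking $\epsilon$ infinitesimal gives parameters $\theta^*$ in $\mathbb T$ such that, for every real $x\in Q$, the constant coefficient of $T_{\theta^*}(x)$ is $G(x)$.

Let $k_0\subset\mathbb R$ be a countable field containing all coefficients of $\theta^*$ and all constants that define the gates of $T$. Let $\mathcal B_\ell$ be the set of circuits of division depth at most $\ell$ that are defined over $k_0$ and have no parameters or step gates. This set is countable.

**Step 3: tracking coefficients.** Fix a real $x\in Q$, and put $B_\ell=\{h(x):h\in\mathcal B_\ell\}$. This ring contains $k_0$ and the coordinates of $x$, and it is closed under (4).

Let $\overline B_\ell$ be the real closed field of reals algebraic over the fraction field of $B_\ell$. Selecting the $j$th real root of a polynomial is a semialgebraic operation on its coefficients, so $\overline B_\ell\subset B_{\ell+1}$.

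We claim that each gate of $T_{\theta^*}(x)$ of division depth at most $\ell$ has all its coefficients in $B_\ell$. We use induction over the gates. Inputs, parameters, constants, sums, products and steps are immediate.

For gate (4), each $e^{g_j}$ has coefficients in $B_\ell$. Its leading term is $e^{c_j}\mathfrak m_j$, with $c_j\in B_\ell$. Let $\mathfrak m$ be the largest $\mathfrak m_j$. The leading coefficients are positive and cannot cancel, so

$$\sum_je^{g_j}=\rho\,\mathfrak m\,(1+\varepsilon),\qquad\rho=\sum_{j:\,\mathfrak m_j=\mathfrak m}e^{c_j},$$

with $\varepsilon$ infinitesimal. The sum $\rho$ has at most $n$ terms, so $1/\rho\in B_\ell$. Hence $\varepsilon$, and then the reciprocal $\rho^{-1}\mathfrak m^{-1}\sum_k(-\varepsilon)^k$, have coefficients in $B_\ell$.

For a dividing gate, the inputs lie in the real closed field $\overline B_{\ell-1}[[\mathfrak M]]$. Statement (6) transfers to $\mathbb T$, so the output is algebraic over this field. A real closed field has no proper ordered algebraic extension. The output therefore has coefficients in $\overline B_{\ell-1}\subset B_\ell$. This proves the claim.

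**Step 4: one circuit.** By Step 3, every $x\in Q$ satisfies $G(x)=h(x)$ for some $h\in\mathcal B_L$. By countability, a single $h$ agrees with $G$ on a set of positive measure, and hence on a ball.

Shrink the ball finitely many times, so that every gate of $h$ is analytic and each dividing gate satisfies (6) with a single polynomial. On the resulting ball, each gate of division depth at most $\ell$ lies in $\mathcal A_\ell$, by induction. So $G\in\mathcal A_L$. ∎

## D Each GD Step Adds a Level of Division

### D.1 Shifting the exponents

Let $\mathcal R_\ell$ be the ring of finite sums $\sum_jp_je^{g_j}$ with $p_j\in\mathcal F_\ell$ and $g_j\in\mathcal A_\ell$. Let $\mathcal Q_\ell$ be the ring of quotients

$$\frac{A}{S_1\cdots S_q},\qquad A\in\mathcal R_\ell,\quad S_i=\sum_{j=1}^{r_i}e^{g_{ij}},\quad g_{ij}\in\mathcal A_\ell,\quad r_i\ge1.\tag{7}$$

The quotients with all $r_i\le n$ form a subring of $\mathcal A_\ell$ that contains $\mathcal F_\ell$ and is closed under (4). They therefore make up all of $\mathcal A_\ell$.

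**Lemma 4.** *Let $\ell\ge0$ and $z\in\Omega$. Let $\delta:\mathcal A_\ell\to\mathbb R$ be linear and zero on $\mathcal A_{\ell-1}$. There is a ring homomorphism $\Phi_\delta:\mathcal Q_\ell\to\mathbb R$ with*

$$\Phi_\delta(p)=p(z)\quad(p\in\mathcal F_\ell),\qquad\Phi_\delta(e^g)=e^{g(z)+\delta(g)}\quad(g\in\mathcal A_\ell).$$

*If $\delta_u$ depends affinely on $u\in P$ and $h\in\mathcal A_\ell$, then $u\mapsto\Phi_{\delta_u}(h)$ is narrow on $P$.*

*Proof.* We use the following case of Ax (1971, Theorem 3). If analytic functions $h_1,\dots,h_s$ on $\Omega$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(h_1,\dots,h_s,e^{h_1},\dots,e^{h_s})\ \ge\ s+\operatorname{rank}(\partial h/\partial x).$$

Put $\Lambda_\ell=\{g\in\mathcal A_\ell:g(z)=0\}$. For a finitely generated additive group $\Gamma\subset\Lambda_\ell$, put $\mathbb F_\Gamma=\mathbb R(x,\,e^g:g\in\Gamma)$. Call $\Gamma$ *closed* if it contains the coordinates of $x-z$ and all its elements are algebraic over $\mathbb F_\Gamma$.

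Sums of closed groups are closed. If $\Gamma$ is closed and $g\in\mathcal A_\ell$ is algebraic over $\mathbb F_\Gamma$, then $\Gamma+\mathbb Z(g-g(z))$ is closed. By induction on the construction of the rings, every element of $\mathcal A_\ell$, and of $\mathcal F_{\ell+1}$, is algebraic over $\mathbb F_\Gamma$ for some closed $\Gamma\subset\Lambda_\ell$.

Let $h_1,\dots,h_s$ be any $\mathbb Z$-basis of a closed group $\Gamma$. These functions vanish at $z$, so they are $\mathbb Q$-linearly independent modulo constants. Their Jacobian has rank $m$. Ax's theorem gives $\operatorname{trdeg}\mathbb F_\Gamma\ge m+s$. Hence the coordinates of $x$ together with $e^{h_1},\dots,e^{h_s}$ are algebraically independent.

Choose a vector-space complement $\Lambda'$ of $\Lambda_{\ell-1}$ in $\Lambda_\ell$. We claim that the functions $e^g$, for $g\in\Lambda'$, are linearly independent over $\mathcal F_\ell$.

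Suppose $\sum_jp_je^{g_j}=0$ with distinct $g_j\in\Lambda'$. Take a closed $\Gamma$ containing the $g_j$, large enough that the $p_j$ are algebraic over $\mathbb F_{\Gamma_0}$, where $\Gamma_0=\Gamma\cap\Lambda_{\ell-1}$. (For $\ell=0$ the $p_j$ are polynomials.) Since $\Gamma/\Gamma_0$ is torsion-free, we can write $\Gamma=\Gamma_0\oplus\Gamma_1$.

The exponentials of a basis of $\Gamma_1$ are algebraically independent over $\mathbb F_{\Gamma_0}$. They remain so over its algebraic extension by the $p_j$. The $g_j$ have distinct components in $\Gamma_1$, so all $p_j=0$. This proves the claim.

Since $e^g\in\mathcal F_\ell$ for $g\in\mathcal A_{\ell-1}$, we obtain $\mathcal R_\ell=\bigoplus_{g\in\Lambda'}\mathcal F_\ell\,e^g$. The rule $\sum_gp_ge^g\mapsto\sum_gp_g(z)e^{\delta(g)}$ is therefore a well-defined homomorphism with the stated values. It is positive on the denominators in (7), so it extends to $\mathcal Q_\ell$. For the last assertion, apply it to a representation (7) of $h$ with all $r_i\le n$. ∎

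### D.2 Three facts about the attention weights

Identify $s_{ij}$ with $s_{ji}$, and omit the zero diagonal scores in the RBF case. The remaining scores and the constant $1$ are linearly independent polynomials. At level $0$, the functional $\delta$ can therefore shift the scores arbitrarily.

By Lemma 4, if a linear combination of the $a_{ij}$ equals a polynomial on $\Omega$, that combination is constant when the scores are treated as free variables. This has three consequences.

**(i)** *The functions $a_{11},\dots,a_{N+1,1}$ are linearly independent on $\Omega$.* For softmax, $a_{i1}$ is the only one that depends on $s_{ii}$ when $i\le N$, and $a_{N+1,1}$ is the only one that depends on $s_{N+1,1}$. For RBF, $a_{i1}$ is the only one that depends on $s_{i1}$ when $i\ge2$, and $a_{11}\ne0$.

**(ii)** *For softmax, if $\sum_{j\le N}\lambda_j\cdot f_{j,1}$ is a polynomial, then $\lambda_1\perp V_y$.* Only the term $\sum_la_{1l}\,\lambda_1\cdot w_{y_l}$ involves $s_{11}$, so this term is independent of $s_{11}$. Letting $s_{11}\to\infty$ shows that it always equals $\frac\alpha N\lambda_1\cdot w_{y_1}$. Letting $s_{1l}\to\infty$ instead gives $\lambda_1\cdot w_{y_l}=\lambda_1\cdot w_{y_1}$.

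**(iii)** *For RBF, the off-diagonal weights, one for each unordered pair, are linearly independent modulo polynomials.* Each depends on its own score.

### D.3 Proof of Lemma 2

Let $k\ge1$ and suppose $h=\sum_i\mu_i\cdot f_{i,k+1}\in\mathcal A_{k-1}$. We show that every $\mu_i$ is orthogonal to $P_{k+1}$. When $k\ge2$, we assume the lemma for $k$.

Fix $z\in\Omega$ and apply Lemma 4 at level $k-1$. By (1) and (5),

$$\Phi_\delta(h)=\sum_i\mu_i\cdot\Phi_\delta(f_{i,k})+\sum_{i}\sum_{j\le N}\Phi_\delta(a_{ij})\;\mu_i\cdot\Big[w_{y_j}-\xi\big(f_{j,k}(z)+\delta f_{j,k}\big)\Big].\tag{8}$$

**Case 1: $k\ge2$, or $k=1$ with softmax attention.** Let $U=\mathcal A_{k-2}$ if $k\ge2$, and $U=\mathbb R[x]$ if $k=1$. By the induction hypothesis or by (ii), $\sum_{j\le N}\lambda_j\cdot f_{j,k}\in U$ implies $\lambda_1\perp P_k$. So for $u\in P_k$ the rule

$$\delta_u\Big(g+\sum_{j\le N}\lambda_j\cdot f_{j,k}\Big)=\lambda_1\cdot u\qquad(g\in U)$$

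is well defined. Extend it by zero on a fixed complement in $\mathcal A_{k-1}$. Then $\delta_uf_{1,k}=u$, and $\delta_uf_{j,k}=0$ for $2\le j\le N$.

Moreover, $\Phi_{\delta_u}$ sends $a_{ij}$ and $f_{i,k}$ to their values at $z$. For $k\ge2$ this holds because they lie in $\mathcal F_{k-1}$. For $k=1$ it holds because $\delta_u$ vanishes on the scores. Equation (8) becomes

$$\Phi_{\delta_u}(h)=\text{const}-\Big(\sum_ia_{i1}(z)\mu_i\Big)\cdot\xi\big(f_{1,k}(z)+u\big).$$

The left side is narrow on $P_k$. Hence $\sum_ia_{i1}(z)\mu_i\perp H(P_k)=P_{k+1}$. This holds for every $z\in\Omega$, so (i) gives $\mu_i\perp P_{k+1}$ for all $i$.

**Case 2: $k=1$ with RBF attention.** Fix $i\le N+1$, and choose $j\le N$ with $j\ne i$. A label that occurs three times occurs outside $\{i,j\}$. So each $u\in V_y$ can be written as

$$u=\sum_{l\le N,\ l\notin\{i,j\}}t_l(u)\,w_{y_l},$$

with each $t_l$ linear.

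By (iii), we can choose $\delta_u$, linear in $u$, that equals $t_l(u)$ on $a_{jl}=a_{lj}$ for these $l$ and vanishes on polynomials and on all other weights. Then $\delta_uf_{j,1}=u$ and $\delta_uf_{i,1}=0$.

Also by (iii), there is a linear functional $\eta$ with $\eta(s_{ij})=\log2$ that vanishes on constants, on the other scores and on all weights. Adding $\eta$ to $\delta_u$ leaves every argument of $\xi$ in (8) unchanged. It doubles the image of $a_{ij}$ under $\Phi$, and that of $a_{ji}$ if $i\le N$, and it changes the image of no other weight. Therefore

$$\Phi_{\delta_u+\eta}(h)-\Phi_{\delta_u}(h)=\text{const}-a_{ij}(z)\;\mu_i\cdot\xi\big(f_{j,1}(z)+u\big).$$

The left side is narrow on $V_y$, and $a_{ij}(z)>0$. So $\mu_i\perp H(V_y)=P_2$. ∎

## E Factors of the Partition Function

Exponential sums with exponents in a finitely generated group $\Gamma\cong\mathbb Z^s$ form a Laurent polynomial ring $\mathbb R[\Gamma]$. It has unique factorization, its units are the single terms, and it is closed under directional derivatives.

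Fix an injective additive map $\iota$ from $\Gamma$ into a Euclidean space. For a nonzero sum $A$, let $\mathrm{Newt}(A)$ be the convex hull of the images of its exponents. Ostrowski's identity states that $\mathrm{Newt}(AB)=\mathrm{Newt}(A)+\mathrm{Newt}(B)$. No nonzero translation maps a polytope into itself, so

$$\text{if }A\mid B\text{ and every exponent of }B\text{ occurs in }A,\text{ then }B/A\text{ is constant.}\tag{9}$$

### E.1 Proof of Lemma 3 under Assumption 1

Put $H_*=H(\mathbb R^{d'})$. Then $H_*^\perp$ is the subspace of those $\nu$ for which $\partial_\nu Z/Z$ is narrow on $\mathbb R^{d'}$. We show that $H_*\ne0$ and $H(H_*)\supset H_*$. Monotonicity then gives $P_k\supset H_*$ for all $k$.

Using a basis of $H_*^\perp$, choose one group $\Gamma$ and one product $S$ of positive sums with at most $n$ terms each, such that in $\mathbb R[\Gamma]$,

$$Z\mid S\,\partial_\nu Z\qquad\text{for all }\nu\in H_*^\perp.$$

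Write $Z=Z_1Z_2$, where $Z_1$ is coprime to $S$ and $Z_2$ divides a power of $S$. Neither factor has a real zero, and $\nabla Z_2/Z_2$ is narrow.

Let $\pi$ be a prime factor of $Z_1$, and write $Z=\pi^eY$ with $\pi\nmid Y$. For $\nu\in H_*^\perp$, the divisibility above gives $\pi\mid eSY\,\partial_\nu\pi$, so $\pi\mid\partial_\nu\pi$. By (9), $\partial_\nu\pi/\pi$ is constant. Hence $\partial_\nu Z_1/Z_1$ is constant. It follows that $\nabla Z_1/Z_1$ is invariant under translations along $H_*^\perp$.

If $H_*=0$, then $\nabla Z_1/Z_1$ is constant, and $Z_1$ is a single term. Then $Z$ divides a power of $S$, which contradicts $n<\tau$. So $H_*\ne0$.

Finally, take any $\nu$ and $b$ for which $\nu\cdot\xi(b+u)$ is narrow on $H_*$. Subtracting the contribution of $Z_2$ shows that $(\partial_\nu Z_1/Z_1)(b+u)$ is narrow on $H_*$. By the invariance, substituting $u=\mathrm{proj}_{H_*}(f-b)$ gives $(\partial_\nu Z_1/Z_1)(f)$, which is therefore narrow on $\mathbb R^{d'}$. So $\nu\cdot\xi$ is narrow on $\mathbb R^{d'}$, and $\nu\in H_*^\perp$. This proves $H(H_*)\supset H_*$. ∎

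### E.2 Proof of Lemma 3 under Assumption 2 or 3

Let $P=\mathbb Rv$ under Assumption 2, and let $P$ be the given subspace under Assumption 3. We show that $H(P)=\mathbb R^{d'}$. Monotonicity then gives $P_k=\mathbb R^{d'}$ for all $k\ge2$.

The projections $\tilde w_c$ of the embeddings onto $P$ are distinct. On $P$ we have $\nu\cdot\xi(b+u)=Y/Z_b$, where

$$Z_b=\sum_ce^{w_c\cdot b}\,e^{\tilde w_c\cdot u},\qquad Y=\sum_c(\nu\cdot w_c)\,e^{w_c\cdot b}\,e^{\tilde w_c\cdot u}.$$

Suppose this function is narrow. Then $Z_b\mid YS_1\cdots S_q$ in $\mathbb R[\Gamma]$ for some $\Gamma\subset P$, where each $S_i$ is nonzero with at most $n$ terms.

Under Assumption 2, take $\iota:\Gamma\cong\mathbb Z^s\subset\mathbb R^s$. Then $\Pi=\mathrm{Newt}(Z_b)$ is a simplex with $C$ vertices. Under Assumption 3, take $\iota$ to be the inclusion in $P$, so that $\Pi$ is the given simplicial polytope. In both cases $\Pi$ has more than $n$ vertices, and all its two-dimensional faces are triangles.

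By Shephard (1963), every Minkowski summand of a polytope whose two-dimensional faces are all triangles is a point or a positive homothet of that polytope. A prime factor of $Z_b$ has at least two terms, so its Newton polytope is a homothet of $\Pi$.

A Minkowski sum has at least as many vertices as each summand. Every nonzero multiple of such a prime therefore has more than $n$ terms. Thus $Z_b$ is coprime to every $S_i$, and $Z_b\mid Y$.

By (9), all the numbers $\nu\cdot w_c$ are equal. The embeddings sum to zero and span $\mathbb R^{d'}$, so $\nu=0$. ∎

This argument also evaluates the key number. If $n\ge\tau$, then $\xi$ is narrow by (3), and $H(P)=0$ for every $P$. Taking $n=C-1$ above therefore shows that $\tau=C$ for almost every embedding matrix, and whenever the embeddings are the vertices of a simplicial polytope of dimension at least three.
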